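# Short BFGS Steps Are Summable for Nonlinear Equations with a Lipschitz, Symmetric Positive Definite Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS method is studied for nonlinear equations whose Jacobian is symmetric, bounded, uniformly positive definite, and Lipschitz continuous. The trust-region radii and the steplengths in $(0,1]$ are arbitrary, and no function is required to decrease. We prove that if the steps tend to zero, or eventually stay below an explicit bound, then their norms are summable. The BFGS matrices and their inverses are then bounded, and the Dennis–Moré condition holds. As an application, the trust-region method of Yuan, Meng, and Wei converges globally and superlinearly without their hypothesis that the matrices approximate the Jacobian. This requires a summable slack in the line search and an acceptance parameter below twice the lower eigenvalue bound of the Jacobian.

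## 1. Introduction

This paper concerns the system

$$g(x)=0,\qquad x\in\mathbb R^n,\tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^n$ has a continuous symmetric Jacobian $J(x)$. Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. Yuan, Meng, and Wei [1] compute a trial step $d_k$ from

$$\min\ q_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t. }\|d\|\le\Delta_k .\tag{1.2}$$

They shorten it by a line search if the residual does not fall enough, and they apply the BFGS update

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.\tag{1.3}$$

Every step therefore has the form

$$s_k=-\lambda_k(B_k+\alpha_kI)^{-1}g_k,\qquad 0<\lambda_k\le1,\quad\alpha_k\ge0.\tag{1.4}$$

Their analysis takes $J$ positive definite. It also postulates, in Assumption 2 of [1], that

$$\|(J(x_k)-B_k)d_k\|\le\varepsilon_0\|g_k\|,\qquad\|g_k+B_kd_k\|\le\varepsilon_1\|g_k\|,\qquad\varepsilon_0+\varepsilon_1<1.\tag{1.5}$$

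Without (1.5), $d_k$ may point uphill for $\|g\|$, and a line search on the residual gives no lower bound on $\lambda_k$. What such a search does ensure is that the steps become short. This suggests a question.

*If $\lambda_k$ and $\alpha_k$ are arbitrary and $s_k\to0$, can the iterates creep along a path of infinite length, so that $B_k$ never catches up with the changing Jacobian?*

Two lines of earlier work bear on it. The first concerns minimization. Dennis and Moré [2] showed that $B_k$ becomes accurate along the steps if $\sum\|x_k-x^*\|<\infty$. Powell [3] and Byrd and Nocedal [4] obtained this summability from a linear rate of convergence. Explicit rates are due to Rodomanov [5] and to Jin, Jiang, and Mokhtari [6]. Gao and Goldfarb [7] and Yu, Gao, and Luo [8] replaced the line search by a formula. In all of [3–8], the steplength rule excludes steps that are too short, and finite length follows from the resulting progress. Creeping does occur for the DFP update. Liu et al. [9] constructed Wolfe sequences that wind forever around a circle when the Hessian is Hölder continuous, and excluded this for Lipschitz Hessians when $n=2$.

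The second line concerns equations. Li and Fukushima [10] and Gu et al. [11] obtained global convergence with a Gauss–Newton-based update in place of (1.3). For Broyden's rank-one update, Li and Fukushima [12] showed that square-summable steps give an averaged Dennis–Moré condition. We know of no earlier finite-length theorem for BFGS on nonlinear problems that allows arbitrarily short steps.

We show that the answer is no when $mI\preceq J\preceq MI$, with $m>0$, and $J$ is $L$-Lipschitz. For every iteration (1.3)–(1.4), and also for dogleg steps,

$$s_k\to0\quad\Longrightarrow\quad\sum_k\|s_k\|<\infty.\tag{1.6}$$

It is enough that $\|s_k\|\le\delta_*$ for large $k$, where $\delta_*$ depends only on $n,m,M,L$. The matrices are then bounded and asymptotically exact along the steps, even if the limit is not a solution. When $\alpha_k\equiv0$, such a run has $g_k\to0$ if and only if $\sum\lambda_k=\infty$.

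The proof uses four known ideas: Fletcher's eigenvalue monotonicity [13], a matrix potential in the spirit of [4], comparison with a moving averaged Hessian as in [14], and the Łojasiewicz length argument (see [15]). The new ingredient is Lemma 3.5. Over a stretch in which the potential hardly changes, the total descent is bounded by a multiple of the squared slope along the *first step*. This holds however ill-conditioned $B_k$ is, and it replaces the angle condition required in [15].

Section 2 defines the steps and three algorithms. Section 3 proves (1.6), Section 4 applies it, and Section 5 gives examples. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $B_0$ is any symmetric positive definite matrix.

## 2. Algorithms

Call a step *admissible* if

$$\varphi_k(B_k)s_k=-g_k,\qquad s_k^TB_ks_k\le-g_k^Ts_k,\tag{2.1}$$

where $\varphi_k:(0,\infty)\to(0,\infty)$ is nondecreasing and $\varphi_k(t)/t$ is nonincreasing.

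The steps (1.4) are admissible, with $\varphi_k(t)=(t+\alpha_k)/\lambda_k$. A dogleg step $-\theta_1g_k-\theta_2B_k^{-1}g_k$, shortened or not, is admissible with $\varphi_k(t)=t/(\theta_1t+\theta_2)$. Indeed, the inequality in (2.1) defines a convex set containing $0$, the Cauchy point, and $-B_k^{-1}g_k$.

We speak of the *line search case* if $s_k=-\lambda_kB_k^{-1}g_k$ with $\lambda_k\in(0,1]$ for all $k$.

Fix $\rho,r\in(0,1)$, $\sigma_1,\sigma_2>0$, and $\epsilon_k\ge0$ with $E=\sum\epsilon_k<\infty$. To *backtrack* is to take as $\lambda_k$ the first $\lambda\in\{1,r,r^2,\dots\}$ such that

$$\|g(x_k+\lambda d_k)\|^2\le(1+\epsilon_k)\|g_k\|^2-\sigma_1\|\lambda g_k\|^2-\sigma_2\|\lambda d_k\|^2+\sigma_3\lambda g_k^Td_k.\tag{2.2}$$

Each algorithm below stops if $g_k=0$. Otherwise it finds $d_k$ and $\lambda_k$, sets $x_{k+1}=x_k+\lambda_kd_k$, and applies (1.3).

**Algorithm 2.1** (the method of [1], with slack).

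*Initial:* Choose $\Delta_0,\sigma_3>0$ and $0<\tau_1<\tau_2<1<\tau_3$.

*Step 1:* Solve (1.2) exactly, and put $r_k=(\|g_k\|^2-\|g(x_k+d_k)\|^2)/(-q_k(d_k))$.

*Step 2:* If $r_k\ge\rho$, the iteration is successful. Take $\lambda_k=1$ and any $\Delta_{k+1}\in[\|d_k\|,\tau_3\|d_k\|]$.

*Step 3:* Otherwise backtrack, and take any $\Delta_{k+1}\in[\tau_1\|d_k\|,\tau_2\|d_k\|]$.

**Algorithm 2.2** (ordinary BFGS with the line search of [10]). Put $d_k=-B_k^{-1}g_k$. Take $\lambda_k=1$ if $\|g(x_k+d_k)\|\le\rho\|g_k\|$. Otherwise backtrack with $\sigma_3=0$.

**Algorithm 2.3** (no acceptance test). Fix $\delta>0$. Put $d_k=-B_k^{-1}g_k$ and $\lambda_k=\min\{1,\delta/\|d_k\|\}$.

*Remark 2.4.* With $\epsilon_k\equiv0$, Algorithm 2.1 is exactly that of [1], and its backtracking may fail to terminate (Example 1). The slack is borrowed from [10]. If $\epsilon_k>0$, then (2.2) holds for all small $\lambda$.

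## 3. The Finite Length and the Global Convergence

**Assumption 1.** There are an open convex set $\Omega_1$ and constants $m,M,L>0$ such that $J$ is symmetric and

$$mI\preceq J(x)\preceq MI,\qquad\|J(x)-J(z)\|\le L\|x-z\|\qquad(x,z\in\Omega_1).$$

Throughout this section, Assumption 1 holds and $\{x_k\}\subset\Omega_1$ is an infinite sequence with $g_k\ne0$, admissible steps, and matrices (1.3). Put $\kappa=M/m$. On $\Omega_1$ we have $g=\nabla f$ for a strongly convex $f$, and

$$f(x)-f(z)\le\|g(x)\|^2/(2m).\tag{3.1}$$

Let

$$A_k=\int_0^1J(x_k+ts_k)\,dt,\qquad v_k=\frac{L}{2m}(\|s_k\|+\|s_{k+1}\|).$$

Then $y_k=A_ks_k$, so every $B_k$ is positive definite. Also $\|A_{k+1}-A_k\|\le mv_k$, whence

$$e^{-v_k}A_k\preceq A_{k+1}\preceq e^{v_k}A_k.\tag{3.2}$$

Define $\Psi(A,B)=\sum_i|\ln\beta_i|$, where the $\beta_i$ are the eigenvalues of $A^{-1}B$. Put

$$\Psi_k=\Psi(A_k,B_k),\qquad D_k=\Psi_k-\Psi(A_k,B_{k+1}).$$

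When $k$ is fixed, we use the scaled quantities

$$C=A_k^{-1/2}B_kA_k^{-1/2},\quad C_+=A_k^{-1/2}B_{k+1}A_k^{-1/2},\quad\tilde g=A_k^{-1/2}g_k,\quad\tilde s=A_k^{1/2}s_k.$$

With $\nu=\tilde s/\|\tilde s\|$, write $\langle\phi(\beta)\rangle=\nu^T\phi(C)\nu$ for a scalar function $\phi$, and set

$$b=\langle\beta\rangle=\frac{s_k^TB_ks_k}{s_k^Ty_k},\qquad u=\Big\langle\frac{\beta}{1+\beta}\Big\rangle,\qquad P=I-\nu\nu^T.$$

The update and its inverse form become

$$C_+=C-\frac{C\nu\nu^TC}{b}+\nu\nu^T,\qquad C_+^{-1}=PC^{-1}P+\nu\nu^T.\tag{3.3}$$

**Lemma 3.1.** *For every $k$,*

$$\Psi_{k+1}\le\Psi_k-D_k+nv_k,\qquad|\ln b|\le D_k,\qquad|\ln 2u|\le D_k.\tag{3.4}$$

*Proof.* The first inequality follows from (3.2) and the minimax principle.

Let $\mu_1\le\dots\le\mu_{n-1}$ be the eigenvalues of the compression of $C^{-1}$ to $\nu^\perp$, and let $\mu_0=0$, $\mu_n=\infty$. By interlacing, the $i$th eigenvalue of $C^{-1}$ lies in $[\mu_{i-1},\mu_i]$. By (3.3), the $i$th eigenvalue of $C_+^{-1}$ is the point of this interval nearest to $1$. So each ordered eigenvalue $\beta_i^+$ of $C_+$ lies between $1$ and the corresponding eigenvalue $\beta_i$ of $C$, as in [13]. Hence

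$$D_k=\sum_i|\ln\beta_i^+-\ln\beta_i|.$$

The compression of a positive definite $X$ to $\nu^\perp$ has determinant $(\nu^TX^{-1}\nu)\det X$. Thus

$$\det C_+^{-1}=b\det C^{-1},\qquad\det(I+C_+^{-1})=2u\det(I+C^{-1}).$$

Both $\ln(1/\beta)$ and $\ln(1+1/\beta)$ are $1$-Lipschitz functions of $\ln\beta$, which gives the other two inequalities. □

We measure descent and slope by

$$\pi_k=-g_k^Ts_k,\qquad h_k=2\pi_k-s_k^Ty_k,\qquad a_k=\frac{\pi_k}{\sqrt{s_k^Ty_k}}=-\tilde g^T\nu.$$

Suppose that $D_k\le1/20$. Then (3.4) and (2.1) give

$$b\le1.1,\qquad u\ge0.45,\qquad s_k^Ty_k\le1.1\pi_k,\qquad h_k\ge0.9\pi_k>0,\tag{3.5}$$

$$\Big\langle\frac{(\beta-1)^2}{1+\beta}\Big\rangle=b+1-4u\le(e^{D_k}-1)+2(1-e^{-D_k})\le4D_k.\tag{3.6}$$

Since $\beta^2\le2+2(\beta-1)^2$, we also have, for $\Lambda\ge1$,

$$z:=\Big\langle\frac{\beta^2}{\Lambda+\beta}\Big\rangle\le\frac2\Lambda+8D_k.\tag{3.7}$$

The main tool is the family

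$$\omega_k(\Lambda)=g_k^T(A_k+B_k/\Lambda)^{-1}g_k,\qquad\Lambda\ge1.$$

It is a squared norm of $g_k$ that discounts the directions in which $B_k$ exceeds $\Lambda A_k$.

**Lemma 3.2.** *If $D_k\le1/20$ and $\Lambda\ge1$, then*

$$\tfrac25a_k^2\le\omega_k(\Lambda)\le40\kappa^3(1+\Lambda D_k)a_k^2.\tag{3.8}$$

*Proof.* We drop the index $k$. The Cauchy–Schwarz inequality gives $a^2\le(1+b/\Lambda)\,\omega(\Lambda)$, which proves the lower bound.

Put $\gamma=\varphi(m)/m$. The monotonicity conditions on $\varphi$ imply

$$\gamma\min\{m,t\}\le\varphi(t)\le\gamma\max\{m,t\}.$$

Since $mI+B/\Lambda\preceq A+B/\Lambda\preceq\kappa(mI+B/\Lambda)$, we obtain from (3.7)

$$\begin{aligned}\omega(\Lambda)&\le\gamma^2s^T(m^2I+B^2)(mI+B/\Lambda)^{-1}s\\&\le\gamma^2\big(m\|s\|^2+\kappa\,s^TB(A+B/\Lambda)^{-1}Bs\big)\\&\le\gamma^2s^Ty\,(1+\kappa\Lambda z)\le8\kappa\gamma^2s^Ty\,(1+\Lambda D).\end{aligned}$$

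On the other hand, $I/m\preceq\kappa A^{-1}$ gives

$$\pi=s^T\varphi(B)s\ge\gamma s^T(I/m+B^{-1})^{-1}s\ge\frac\gamma\kappa s^T(A^{-1}+B^{-1})^{-1}s=\frac{\gamma u}{\kappa}s^Ty.$$

Hence $\gamma^2s^Ty\le\kappa^2a^2/u^2\le5\kappa^2a^2$, and the upper bound follows. □

The next lemma is an approximate conservation law.

**Lemma 3.3.** *Let $D_k\le1/20$, $\Lambda\ge1$, and $\xi=6/\Lambda+20D_k+v_k$. Then*

$$e^{-\xi}\omega_k(\Lambda)\le\omega_{k+1}(\Lambda)+h_k\le e^{\xi}\omega_k(\Lambda).\tag{3.9}$$

*In the line search case one also has*

$$\omega_{k+1}(1)+\tfrac12h_k\le e^{6D_k+v_k}\omega_k(1),\qquad\omega_k(1)\le e^{D_k}a_k^2.\tag{3.10}$$

*Proof.* Put $G=I+C/\Lambda$, $G_+=I+C_+/\Lambda$, and $\omega'=(\tilde g+\tilde s)^TG_+^{-1}(\tilde g+\tilde s)$. Then $\omega_k(\Lambda)=\tilde g^TG^{-1}\tilde g$. From $G_+\tilde s=(1+1/\Lambda)\tilde s$ and (3.2) we get

$$\omega'+\frac{h_k}{1+1/\Lambda}=\tilde g^TG_+^{-1}\tilde g,\qquad e^{-v_k}\omega'\le\omega_{k+1}(\Lambda)\le e^{v_k}\omega'.\tag{3.11}$$

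By (3.3), $G_+=G-ww^T+\nu\nu^T/\Lambda$, where $w=C\nu/\sqrt{\Lambda b}$ satisfies $w^TG^{-1}w=z/b$. Therefore

$$(1-z/b)\,G\preceq G_+\preceq(1+1/\Lambda)\,G.$$

Moreover $b-z=\langle\Lambda\beta/(\Lambda+\beta)\rangle\ge u$, so

$$(1-z/b)^{-1}\le1+z/u\le1+5/\Lambda+20D_k.$$

These bounds, (3.11), and $h_k>0$ give (3.9).

In the line search case, $\tilde g=-(a_k/b)C\nu$. Take $\Lambda=1$. Then

$$\omega_k(1)=(a_k/b)^2(b-u)\le a_k^2/b\le e^{D_k}a_k^2.$$

Let $Q=(I+C^{-1})^{-1}=I-G^{-1}$. The inverse of $I+C_+^{-1}=PQ^{-1}P+2\nu\nu^T$ is $Q-Q\nu\nu^TQ/u+\frac12\nu\nu^T$. Hence

$$G_+^{-1}=G^{-1}+Q\nu\nu^TQ/u-\tfrac12\nu\nu^T.$$

Since $\tilde g^TQ\nu=-(a_k/b)(b-u)$ and $b^2\ge4u(b-u)$,

$$\frac{\tilde g^TG_+^{-1}\tilde g}{\omega_k(1)}=\frac bu-\frac{b^2}{2(b-u)}\le\frac bu-2u\le2e^{2D_k}-e^{-D_k}\le1+6D_k.$$

With (3.11), this proves (3.10). □

Because of the term $6/\Lambda$, estimate (3.9) is useful for only about $\Lambda$ iterations. The following lemma lets us compare different time scales.

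**Lemma 3.4.** *Let $\omega(\Lambda)=\sum_{i=1}^nc_i\Lambda/(\Lambda+\beta_i)$ with $c_i\ge0$ and $\beta_i>0$. Let $R\ge4$ and $N\ge1$. If $\omega(R\Lambda)\le\frac R4\omega(\Lambda)$ for all $\Lambda\in[1,N]$, then $\omega(N)\le2R^{n+1}\omega(1)$.*

*Proof.* The function $\hat\omega(\Lambda)=\sum c_i\min\{1,\Lambda/\beta_i\}$ lies between $\omega$ and $2\omega$. So $\hat\omega(R\Lambda)\le\frac R2\hat\omega(\Lambda)$ on $[1,N]$.

The $\beta_i$ divide $[1,N]$ into at most $n+1$ intervals $[\Lambda_0,\Lambda_1]$. On each of them $\hat\omega(\Lambda)=\gamma_0+\gamma_1\Lambda$ with $\gamma_0,\gamma_1\ge0$. It suffices to show that $\hat\omega(\Lambda_1)\le R\,\hat\omega(\Lambda_0)$.

This is clear if $\Lambda_1\le R\Lambda_0$. Otherwise take $\Lambda=\Lambda_1/R$ to get $\gamma_0+\gamma_1\Lambda_1\le\frac12(R\gamma_0+\gamma_1\Lambda_1)$. Then $\hat\omega(\Lambda_1)\le R\gamma_0\le R\,\hat\omega(\Lambda_0)$. □

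From now on, $R=10^9\kappa^3$ and

$$(\eta,\Gamma)=\begin{cases}(1/20,\ 4)&\text{in the line search case},\\(1/R,\ R^{n+2})&\text{for general admissible steps}.\end{cases}\tag{3.12}$$

Call a block $S$ of consecutive indices *quiet* if $\sum_{k\in S}(D_k+v_k)\le\eta$.

**Lemma 3.5.** *If $S=\{p,\dots,p+N-1\}$ is quiet, then*

$$\sum_{k\in S}\pi_k\le\Gamma a_p^2,\qquad\Big(\sum_{k\in S}\|s_k\|\Big)^2\le\frac{4\Gamma}{m}\sum_{k\in S}\pi_k.\tag{3.13}$$

*Proof.* We prove the first inequality in two cases.

*Case 1 (line search).* By (3.10), the quantity $\omega_k(1)+\frac12\sum_{j=p}^{k-1}h_j$ grows by a factor of at most $e^{6\eta}$ over the block. With (3.5), this gives $0.45\sum_S\pi_k\le e^{0.35}a_p^2$, which suffices.

*Case 2 (general steps).* Put $W_k(\Lambda)=\omega_k(\Lambda)+\sum_{j=p}^{k-1}h_j$. Since $h_j>0$, (3.9) shows that $W_{k+1}/W_k\in[e^{-\xi},e^{\xi}]$ for $k\in S$. Therefore

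$$e^{-7}\omega_p(\Lambda)\le W_k(\Lambda)\le e^7\omega_p(\Lambda)\qquad\text{if }0\le k-p\le\min\{N,\Lambda\}.\tag{3.14}$$

Let $\Lambda\in[1,N]$. Among the first $\lceil\Lambda\rceil$ indices of $S$ there is a $k$ with $D_k\le\eta/\Lambda=1/(R\Lambda)$. For this $k$, Lemma 3.2 gives

$$\omega_k(R\Lambda)\le80\kappa^3a_k^2\le200\kappa^3\omega_k(\Lambda),$$

so $W_k(R\Lambda)\le200\kappa^3W_k(\Lambda)$. As $k-p\le\Lambda$, we may apply (3.14) at both $\Lambda$ and $R\Lambda$ to carry this back to the index $p$:

$$\omega_p(R\Lambda)\le200e^{14}\kappa^3\omega_p(\Lambda)\le\tfrac R4\omega_p(\Lambda).$$

By the spectral theorem, $\omega_p$ has the form required in Lemma 3.4. Hence

$$0.9\sum_S\pi_k\le W_{p+N}(N)\le e^7\omega_p(N)\le2e^7R^{n+1}\omega_p(1)\le160e^7\kappa^3R^{n+1}a_p^2.$$

Since $160e^7\kappa^3\le0.9R$, the first inequality follows.

For the second, let $T_j=\sum_{k\in S,\,k\ge j}\pi_k$. Every tail of $S$ is quiet, so $T_j\le\Gamma a_j^2$ for $j\in S$. Thus

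$$\sqrt m\,\|s_j\|\le\frac{\pi_j}{a_j}\le\sqrt\Gamma\,\frac{T_j-T_{j+1}}{\sqrt{T_j}}\le2\sqrt\Gamma\big(\sqrt{T_j}-\sqrt{T_{j+1}}\big).$$

Summing over $S$ finishes the proof. □

We can now prove the main result. Define

$$c=\frac{(n+1)L}{m\eta},\qquad w_0=1+\frac{\Psi_0}{\eta},\qquad\delta_*=\frac1{6c\sqrt{\kappa\Gamma}}.$$

In the line search case, $\delta_*=m/\big(240(n+1)L\sqrt\kappa\big)$.

**Theorem 3.6.** *Let Assumption 1 hold. Let $\{x_k\}\subset\Omega_1$ have $g_k\neq0$, admissible steps, and matrices (1.3). Suppose that $\|s_k\|\le\delta_*$ for all large $k$, which is the case if $s_k\to0$. Then:*

*(a) $\sum\|s_k\|<\infty$. If $\|s_k\|\le\delta\le\delta_*$ for every $k$, then*

$$\sum_{k=0}^\infty\|s_k\|\le12\sqrt{\kappa\Gamma}\,w_0\delta+10\sqrt{\Gamma w_0}\,\frac{\|g_0\|}{m}+24\Gamma c\,\frac{\|g_0\|^2}{m^2}.\tag{3.15}$$

*(b) The sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and*

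$$\sum_k\chi_k^2<\infty,\qquad\text{where }\chi_k=\frac{\|(B_k-J(x_k))s_k\|}{\|s_k\|}.$$

*(c) $g_k\to0$ if and only if $\sum\|s_k\|/\|g_k\|=\infty$. In the line search case this is equivalent to $\sum\lambda_k=\infty$.*

*Proof.* (a) After discarding finitely many iterations, it suffices to prove (3.15). Fix $K$ and put $\ell=\sum_{k=0}^K\|s_k\|$.

Starting from $p=0$, take the longest quiet block $\{p,\dots,j-1\}$ with $j\le K$, possibly empty, and call $j$ a cut. If $j<K$, start again from $p=j+1$. This divides $\{0,\dots,K\}$ into $w$ blocks and $w$ cuts. For each block except the last, the sum of $D_k+v_k$ over the block and its cut exceeds $\eta$. By (3.4),

$$(w-1)\eta\le\sum_{k<K}(D_k+v_k)\le\Psi_0+(n+1)\frac{L\ell}{m},\qquad\text{so}\qquad w\le w_0+c\ell.\tag{3.16}$$

At a cut, $f$ increases by at most $M\delta^2/2$, because $g_k^Ts_k<0$. Inside a block we use the error bound of the trapezoidal rule, the inequality $L\delta\le m$, and (3.5):

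$$f(x_{k+1})-f(x_k)\le-\pi_k+\tfrac12s_k^Ty_k+\tfrac L{12}\|s_k\|^3\le-\pi_k+\tfrac7{12}s_k^Ty_k\le-\tfrac13\pi_k.$$

By (3.1), the sum of $\pi_k$ over all blocks is therefore at most $\frac32(\|g_0\|^2/m+wM\delta^2)$. Lemma 3.5 and the Cauchy–Schwarz inequality yield

$$\ell\le w\delta+\Big[6\Gamma w\Big(\frac{\|g_0\|^2}{m^2}+w\kappa\delta^2\Big)\Big]^{1/2}\le3\sqrt{\kappa\Gamma}\,\delta w+\sqrt{6\Gamma w}\,\frac{\|g_0\|}m.$$

Insert (3.16) and use $3c\sqrt{\kappa\Gamma}\,\delta\le\frac12$. This gives

$$\frac\ell2\le3\sqrt{\kappa\Gamma}\,\delta w_0+\sqrt{6\Gamma w_0}\,\frac{\|g_0\|}m+\sqrt{6\Gamma c\ell}\,\frac{\|g_0\|}m.$$

The last term is at most $\ell/4+6\Gamma c\|g_0\|^2/m^2$. Solving for $\ell$ and letting $K\to\infty$ proves (3.15).

(b) By (a), $\sum v_k<\infty$. So (3.4) shows that $\Psi_k$ is bounded and $\sum D_k<\infty$. The first fact bounds $B_k$ and $B_k^{-1}$. For large $k$, (3.6) gives $\|(C-I)\nu\|^2\le4(1+\|C\|)D_k$. Since $\|A_k-J(x_k)\|\le L\|s_k\|/2$, we obtain $\chi_k^2=O(D_k+\|s_k\|^2)$.

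(c) The sequence $g_k$ converges, because $\|y_k\|\le M\|s_k\|$. If its limit is nonzero, the series in (c) converges by (a). Conversely, if the series converges, then

$$\|g_{k+1}\|\ge\big(1-M\|s_k\|/\|g_k\|\big)\|g_k\|$$

shows that the limit is nonzero. In the line search case, (b) makes $\|s_k\|/\|g_k\|$ comparable to $\lambda_k$. □

## 4. The Superlinear Convergence Analysis

Let $\Omega=\{x:\|g(x)\|^2\le e^E\|g_0\|^2\}$. We consider runs that do not stop at a solution and in which every backtracking terminates. The latter is automatic if all $\epsilon_k>0$.

**Lemma 4.1.** *Let Assumption 1 hold with $\Omega\subset\Omega_1$. For Algorithms 2.1 and 2.2, $\{x_k\}\subset\Omega$ and $\sum\|s_k\|^2<\infty$.*

*Proof.* The numbers $t_k=(1+\epsilon_k)\|g_k\|^2-\|g_{k+1}\|^2$ are nonnegative. Hence $x_k\in\Omega$, and $\sum t_k<\infty$ by telescoping.

In Algorithm 2.1 we have $-q_k(d_k)\ge-\frac12g_k^Td_k$, so $t_k\ge\min\{\rho/2,\sigma_3\}\pi_k$. Strong convexity gives $\frac m2\|s_k\|^2\le f(x_{k+1})-f(x_k)+\pi_k$. We sum this inequality and note that $f(x_k)$ is bounded above by (3.1).

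In Algorithm 2.2, backtracking gives $t_k\ge\sigma_2\|s_k\|^2$. If the first test is passed, then $t_k\ge(1-\rho^2)\|g_k\|^2$ and $m\|s_k\|\le\|y_k\|\le2\|g_k\|$. □

**Theorem 4.2.** *Let Assumption 1 hold, and consider one of the following:*

*(i) Algorithm 2.1, with $\Omega\subset\Omega_1$ and $\rho<2m$;*

*(ii) Algorithm 2.2, with $\Omega\subset\Omega_1$;*

*(iii) Algorithm 2.3, with $\Omega_1=\mathbb R^n$ and $\delta\le m/(240(n+1)L\sqrt\kappa)$.*

*Then $s_k=-B_k^{-1}g_k$ for all large $k$, and $x_k$ converges Q-superlinearly to the solution of (1.1) in $\Omega_1$. Moreover, (1.5) holds for all large $k$, with $\varepsilon_1=0$ and any given $\varepsilon_0\in(0,1)$.*

*Proof.* Theorem 3.6 applies, by Lemma 4.1 in cases (i) and (ii). Since $\Omega$ is closed, $x_k\to\bar x\in\Omega_1$ in every case. Also $B_k\succeq c_1I$ for some $c_1>0$, and $\chi_k\to0$. For large $k$, and for $\lambda>0$ with $\|\lambda d_k\|$ below a fixed positive constant,

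$$\|g(x_k+\lambda d_k)-g_k-\lambda B_kd_k\|\le\big(\chi_k+\tfrac L2\|\lambda d_k\|\big)\|\lambda d_k\|.\tag{4.1}$$

It suffices to prove that eventually $s_k=d_k=-B_k^{-1}g_k$. Then (4.1) gives $\|g_{k+1}\|=o(\|g_k\|)$, so $g(\bar x)=0$. The rate follows from $m\|x_k-\bar x\|\le\|g_k\|\le M\|x_k-\bar x\|$, and (1.5) follows from $\chi_k\to0$.

(i) Drop the index, and write $g=-(B+\alpha I)d$ and $\zeta=\chi+L\|d\|/2$. Then $-q(d)=\frac12d^TBd+\alpha\|d\|^2$. When $\chi\le m/2$,

$$d^TBd\ge(m-\chi)\|d\|^2,\qquad\|Bd\|^2\ge(m-\chi)d^TBd,\qquad\|d\|^2\le-4q(d)/m.$$

For small $\|d\|$, (4.1) gives $\|g(x+d)\|\le(\alpha+\zeta)\|d\|$. Therefore

$$r_k\ge\frac{\|Bd\|^2+2\alpha d^TBd-(2\alpha\zeta+\zeta^2)\|d\|^2}{-q(d)}\ge2(m-\chi)-2\zeta-\frac{4\zeta^2}m.$$

As $\rho<2m$, there is $\hat\Delta>0$ such that every sufficiently late iteration with $\|d_k\|\le\hat\Delta$ is successful.

An endless sequence of failures would drive $\Delta_k$ to zero, so arbitrarily late successes occur. After a late success, $\|d_{k+1}\|\le\tau_3\|s_k\|\le\hat\Delta$. Hence all late iterations are successful, and $d_k=s_k\to0$.

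It follows that $\|d_k\|<\|d_{k-1}\|\le\Delta_k$ infinitely often, and at these indices $\alpha_k=0$. If $\alpha_k=0$ and $k$ is large, (4.1) gives

$$\|d_{k+1}\|\le\|g_{k+1}\|/c_1\le\zeta_k\|d_k\|/c_1<\|d_k\|\le\Delta_{k+1}.$$

So $\alpha_{k+1}=0$, and induction completes this case.

(ii) The directions are bounded, and $\|d_k\|\le\|g_k\|/c_1$. By (4.1), there is $\bar\lambda\in(0,1]$ such that $\|g(x_k+\lambda d_k)\|\le(1-\lambda/2)\|g_k\|$ for large $k$ and $0<\lambda\le\bar\lambda$. This implies (2.2) if also $\lambda(\sigma_1+\sigma_2/c_1^2)\le\frac12$.

So $\lambda_k$ is bounded away from zero, and $g_k\to0$ by Theorem 3.6(c). Then $d_k\to0$, and (4.1) with $\lambda=1$ shows that the first test is eventually passed.

(iii) Each shortened step has norm $\delta$. By Theorem 3.6(a), there are only finitely many. □

## 5. Examples

Four exact examples show the role of the hypotheses and the accuracy of (3.15).

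**Example 1 (backtracking can fail without slack).** Take

$$g(x)=\begin{pmatrix}1&0\\0&3\end{pmatrix}x,\qquad x_0=\begin{pmatrix}1\\1/3\end{pmatrix},\qquad B_0=\begin{pmatrix}2&3\\3&5\end{pmatrix},\qquad\Delta_0=3.$$

Then $d_0=(-2,1)^T$ and $\|g(x_0+\lambda d_0)\|^2=2+2\lambda+13\lambda^2$. The iteration is unsuccessful, and for $\epsilon_0=0$ no $\lambda>0$ satisfies (2.2).

**Example 2 (the bound $2m$ cannot be raised).** Take $n=1$, $g(x)=mx$, $B_0=m$, and $2m<\rho<1$. Then $r_k=2m$, so every iteration of Algorithm 2.1 is unsuccessful. The path has length at most $\Delta_0/(1-\tau_2)$ and cannot reach $0$ from a more distant start.

**Example 3 (a bound on the steps is needed).** Put $t=\sqrt5-2$. Choose an odd function $g$ satisfying Assumption 1 on $\mathbb R$ with

$$g(1)=1,\qquad g(t)=\frac{1+t}2=\frac{2t}{1-t}.$$

From $x_0=1$ and $B_0=1/(1-t)$, unit steps follow the familiar secant cycle $1,t,-1,-t,1,\dots$. Replacing $g$ by $\varepsilon g(x/\varepsilon)$ preserves $m$ and $M$, divides $L$ by $\varepsilon$, and scales the cycle by $\varepsilon$. So the factor $m/L$ in $\delta_*$ is unavoidable.

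**Example 4 (the order $\sqrt{\Psi_0}$ in (3.15) is attained).** Take $g(x)=x$ on $\mathbb R^2$ and $\|x_0\|=1$. Given $\Psi_0\ge4$, let $\mu_0=e^{-\Psi_0}$ and $\theta=\arcsin\Psi_0^{-1/2}$. We maintain orthonormal pairs $\nu_k,\nu_k^\perp$ such that

$$B_k^{-1}=\nu_k\nu_k^T+\mu_k\nu_k^\perp(\nu_k^\perp)^T,\qquad-x_k=\|x_k\|(\sin\theta\,\nu_k+\cos\theta\,\nu_k^\perp).$$

The direction $\nu_{k+1}$ of $d_k=-B_k^{-1}x_k$ is $\nu_k$ rotated through $\phi_k=\arctan(\mu_k\cot\theta)$. The step of length $\|x_k\|\sin\phi_k/\cos\theta$ restores the displayed form, with

$$\lambda_k=\frac{\sin^2\phi_k}{\mu_k\cos^2\theta}\le\mu_k\Psi_0,\qquad\mu_{k+1}=\mu_k+(1-\mu_k)\sin^2\phi_k\le(1+\lambda_k)\mu_k.$$

The increments of $\mu_k$ are bounded below while $\mu_k\le\sqrt{\mu_0}$, so there is a first $K$ with $\mu_K>\sqrt{\mu_0}$. Then $\sum_{k<K}\lambda_k\ge\Psi_0/2$. For $k<K$ we have $\mu_k\le1/\Psi_0$, so $\lambda_k\le1$ and $\phi_k\le\theta$. Moreover,

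$$\lambda_k\|x_k\|\sin\theta\le\|s_k\|\le\delta:=\sqrt{\Psi_0}\,e^{-\Psi_0/2},\qquad0<\|x_k\|-\|x_{k+1}\|\le2\|s_k\|\sin\theta.$$

If $\sum_{k<K}\|s_k\|<\sqrt{\Psi_0}/4$, the last inequality keeps $\|x_k\|$ above $1/2$, and the first then gives a contradiction. Thus the length is at least $\sqrt{\Psi_0}/4$. Continue the run with any sufficiently short steps. Here $L$ may be taken arbitrarily small, so the right side of (3.15) is $O(\sqrt{\Psi_0})$.

## 6. Discussion

Under Assumption 1, BFGS needs no lower bound on its admissible steps in order to learn the Jacobian along them. An upper bound is enough. A convergence proof for a new acceptance rule can therefore begin by checking that $s_k\to0$, and then use bounded matrices and the Dennis–Moré condition as facts. This is how the hypothesis (1.5) of [1] became a conclusion for large $k$ in Theorem 4.2.

Two limitations remain. First, we require $J$ to be Lipschitz on $\Omega_1$. By comparison, [1] assumes a Lipschitz gradient for $\frac12\|g\|^2$ and a Hölder condition on $J$ at the solution, and we do not know the weakest regularity under which (1.6) holds. Second, $1/\delta_*$ is linear in $n$ in the line search case but exponential in $n$ for general admissible steps. This affects neither (1.6) nor Theorem 4.2, and we have not determined whether it is necessary.
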